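# The Price of Modelling Sequential Security Games as Well-Formed Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Normal-form games with sequential strategies (NFGSS) were claimed to be a case of well-formed imperfect-recall games, and the claim was later withdrawn. We show that it holds under a different transformation. This transformation uses one information set per state, preserves all expected utilities, and multiplies the range of utilities by at most $2H+2$, where $H$ is the shorter of the players' horizons. Our main result is that this growth can be avoided only by an exponentially large model. We give deterministic NFGSS with horizon $H$ and $w=H^8$ actions per state whose smallest exact well-formed model with at most $t$ times the original range has size $w^{\Theta(H/t)}$, for all $1\le t\le H$. The lower bound holds for every game tree with the same pure strategies up to duplicates. It also holds for chance-relaxed skew well-formed games with zero errors, even with positively scaled and shifted utilities.

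---

Patrolling a border or inspecting tickets requires a sequence of decisions made without seeing the opponent. NFGSS describe such problems by giving each player a private Markov decision process (MDP) (Bosansky et al. 2015). Research on poker produced another compact model. In well-formed games (Lanctot et al. 2012), players can forget parts of the past without harming counterfactual regret minimization (CFR) (Zinkevich et al. 2008). Chance-relaxed skew well-formed (CRSWF) games generalize this class (Kroer and Sandholm 2016).

Lisý, Davis, and Bowling (2016) proposed to connect the two models. Their Theorem 2 asserts that the natural game tree of an NFGSS is CRSWF with zero errors, once utilities may be shifted. Their appendix withdraws this theorem and treats the convergence of CFR$^+$ separately. It leaves open whether another tree would work, and at what cost. Two costs matter: the number of information set and action pairs, which is the memory used by CFR, and the range of utilities, which is the unit of its regret bound.

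We determine the worst-case trade-off between these costs for exact models. We first give a transformation for all NFGSS, and a converse showing that well-formed games express nothing beyond NFGSS. We then prove a matching lower bound for all zero-error models with the same pure strategies up to duplicates. The withdrawn theorem would have preserved both the size and the range. On our examples, preserving the range within a constant factor requires a constant power of the size of the full perfect-recall game.

We know of no earlier bound on this trade-off. Gimbert, Paul, and Srivathsan (2025) and Carminati et al. (2026) study the size of transformations into A-loss recall and perfect recall. The closest analogue of our range factor is the data hiding ratio of Lami, Palazuelos, and Winter (2018). It compares bounded bilinear forms with those realizable by local measurements, and in the worst case it is linear in the smaller dimension. Our factor depends only on the horizon, and our lower bound allows the model to enlarge both strategy spaces.

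## Game Model

In an NFGSS, player $i\in\{1,2\}$ controls a finite acyclic MDP with initial state $s_i^0$ and transition function $T$. A *trajectory* leads from the initial state to a terminal state by transitions of positive probability. The *horizon* $H_i$ is the largest number of actions on a trajectory. Let $\chi(p)$ be the indicator vector of the state-action pairs on a path $p$. For trajectories $p$ and $q$, player 2 pays player 1

$$u(p,q)=\chi(p)^\top U\chi(q),$$

where $U$ is the matrix of *marginal utilities*. The *occupancy* of a strategy is the expectation of $\chi(p)$. We write $\Delta=\max u-\min u$ and assume $\Delta>0$.

## Background

### Extensive-form Games

All our games are finite and zero-sum. Chance probabilities are positive, and no play visits an information set twice. A *move* is an information set together with one of its actions. The *size* $N$ of a game is the number of moves of the two players. Its *range* $R$ is the difference between its largest and smallest terminal utility.

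For a terminal history $z$, let $X_i(z)$ be the set of moves of player $i$ on $z$, let $\pi_c(z)$ be the product of its chance probabilities, and let $u(z)$ be the utility of player 1. We denote the players' behavioral strategies by $\sigma$ and $\tau$. For a set of moves $X$, $\pi^\sigma(X)$ is the product of their probabilities.

A game $\Gamma$ *models* an NFGSS with deterministic transitions if there are maps $p(\cdot)$ and $q(\cdot)$ from the pure strategies of $\Gamma$ onto the trajectories such that $u(\sigma,\tau)=u(p(\sigma),q(\tau))$. In other words, the normal forms agree up to duplicate strategies. The tree, its chance nodes, and the meaning of its actions are arbitrary.

### Well-formed Games

A *refinement* partitions each information set $\bar I$ into a family $D(\bar I)$, so that the histories in one part share the earlier moves of the acting player. For a part $I$, let $Z_I$ be the terminal histories passing through it. Let $C_I$ be the opponent's moves that occur in all of them.

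We call a game *generalized well-formed* if it has a refinement with the following property. For each information set $\bar I$ of each player $i$ and all $I,J\in D(\bar I)$, there are a bijection $\phi:Z_I\to Z_J$ and constants $\ell>0$, $\alpha>0$, $\beta$ such that for all $z\in Z_I$:

1. The opponent's moves satisfy $X_{-i}(z)\setminus C_I=X_{-i}(\phi(z))\setminus C_J$.
2. The moves of player $i$ from $\bar I$ onwards are the same in $z$ and $\phi(z)$.
3. $\pi_c(\phi(z))=\ell\,\pi_c(z)$ and $u(\phi(z))=\alpha u(z)+\beta$.

The game is *well-formed* (Lanctot et al. 2012) if, in addition, $\beta=0$ and $X_{-i}(z)=X_{-i}(\phi(z))$.

The generalized class contains the zero-error CRSWF games with positive scaling constants. Condition 1 expresses the relaxation of Kroer and Sandholm (2016, footnote 2), under which opponent's moves spanning whole parts may differ. Zero leaf probability and distribution errors give the constant $\ell$. The shift $\beta$ is the extension of Lisý, Davis, and Bowling (2016).

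## NFGSS as Well-formed Games

We begin with an example. A player makes two choices and forgets the first, and each choice earns a reward that depends on the opponent. If both rewards are paid at the end, the forgotten choice still affects the utility. Instead, let chance toss a coin after the first choice. On heads, the game ends and pays twice the first reward. On tails, it continues and pays twice the second. Expected utilities are unchanged, and the first choice no longer matters when the second is made.

Stopping both players at uniformly random times would multiply the marginal utilities by $H_1H_2$. We do better by making the stopping probabilities of one player depend on her optimal values, in the manner of the $h$-transform of Doob (1957).

**Theorem 1.** *For every NFGSS and integer $k\ge1$, there is a well-formed game $\Gamma_k$ with the following properties.*

*(a) The information sets of player 1 are her reachable nonterminal states. Those of player 2 record his state and fewer than $k$ preceding transitions. The actions are those of the MDPs.*

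*(b) Every behavioral profile has the same expected utility in $\Gamma_k$ as when it is executed in the NFGSS.*

*(c) The range of $\Gamma_k$ is at most $2(\lceil H_2/k\rceil+1)\Delta$.*

*Proof.* Delete the unreachable states. Player 2 moves first.

*Player 2.* Let $\operatorname{len}(s)$ be the largest number of actions he can still take from $s$. Put $n(s)=\lceil\operatorname{len}(s)/k\rceil$ and $n_0=n(s_2^0)$. Cut each trajectory after every transition that lowers $n$. This produces *segments* of at most $k$ transitions. His information set is the traversed part of the current segment.

He moves according to $T$. After a segment $g$ from $s$ to $s'$, chance lets him continue with probability $n(s')/n(s)$ and stops him otherwise. Let $y(s)$ be the occupancy of the uniform strategy started at $s$, with $y(s)=0$ at terminal states. If he is stopped after $g$, define the reward vector

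$$r_g=U\Big(y(s_2^0)+\frac{n_0}{n(s)-n(s')}\big(\chi(g)+y(s')-y(s)\big)\Big).$$

Imagine his whole trajectory $q$ drawn in advance. He is stopped after its segment $g$ with probability $(n(s)-n(s'))/n_0$. The sum over segments telescopes, so the expectation of $r_g$ is $U\chi(q)$.

Adding the indicator of a path to $s$ turns both $\chi(g)+y(s')$ and $y(s)$ into averages of trajectory indicators. Hence, for every occupancy $x$ of player 1,

$$\min u-n_0\Delta\le x^\top r_g\le\max u+n_0\Delta.\tag{1}$$

*Player 1.* She now moves without observing $g$. At a nonterminal state $s$, let $V^+(s)$ be her largest expected remaining reward under $r_g$ plus $\Delta/2$. Let $V^-(s)$ be the smallest such reward minus $\Delta/2$. Both are zero at terminal states. Put $\psi=V^+-V^-$ and

$$c^\pm(s,a)=\pm\Big(V^\pm(s)-r_g(s,a)-\sum_{s'}T(s,a,s')V^\pm(s')\Big).$$

The Bellman equations give $c^\pm\ge0$, and

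$$c^+(s,a)+c^-(s,a)+\sum_{s'}T(s,a,s')\psi(s')=\psi(s)>0.$$

After she plays $a$ in $s$, chance does one of the following:

- with probability $c^+(s,a)/\psi(s)$, it ends the game with utility $V^-(s_1^0)$;
- with probability $c^-(s,a)/\psi(s)$, it ends the game with utility $V^+(s_1^0)$;
- with probability $T(s,a,s')\psi(s')/\psi(s)$, it moves her to $s'$.

If her strategy has occupancy $x$ in the MDP, she executes $(s,a)$ with probability $x(s,a)\psi(s)/\psi(s_1^0)$. The lower utility therefore has probability

$$\frac{\sum_{s,a}x(s,a)c^+(s,a)}{\psi(s_1^0)}=\frac{V^+(s_1^0)-x^\top r_g}{\psi(s_1^0)}.$$

Her expected utility is thus $x^\top r_g$, which proves (b). Inequality (1) gives (c).

*Well-formedness.* Refine each information set by the player's whole path, and let $\phi$ replace one path by another. For player 2, each part is a single history, and the subtree below it depends only on his information set. For player 1, the chance probability of a path to $s$ is the product of its $T$-probabilities times $\psi(s)/\psi(s_1^0)$. The ratio for two paths to $s$ is thus independent of $g$, and their continuations are identical. In both cases, $\phi$ preserves utilities, the opponent's moves, and the player's later moves, and it multiplies $\pi_c$ by a constant. ∎

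With $k=1$ and the players suitably ordered, the information sets are exactly the nonterminal states, and the range is at most $(2\min(H_1,H_2)+2)\Delta$.

## Well-formed Games as NFGSS

This section describes strategies in a well-formed game by flows. It gives a converse of Theorem 1 and the main tool for the lower bound.

For information sets of one player, write $I\prec I'$ if some play visits $I$ before $I'$. In a generalized well-formed game, Condition 2 lets us join any past of an information set with any of its futures. Hence $\prec$ is transitive, and so it is a strict partial order. We give each player a root information set with a single move $\varnothing$, which we do not count in the size.

A *position* $h$ is an information set together with a possible set of the player's earlier moves. We write $\pi^\sigma(h)$ for the probability of these moves. An *outcome* is a class of terminal histories with the same $X_1$ and $X_2$. Its *weight* is the sum of their $\pi_c$, and its *payoff* is their $\pi_c$-weighted mean utility.

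**Exchange property.** For any positions $h,h'$ at one information set, replacing the earlier moves of $h$ by those of $h'$ is a bijection between the outcomes through $h$ and those through $h'$. It multiplies weights by a constant and applies one increasing affine map to payoffs.

This property follows from Conditions 2 and 3 whenever the bijections preserve the opponent's moves. Indeed, each position is a union of parts. Compare all parts with one fixed part. A position then has the sum of their constants $\ell$, and the $\ell$-weighted average of their affine maps.

Let $L(h)$ be the total weight of the outcomes through $h$. Let $M(h)$ be their largest payoff, and let $\rho(h)$ be their largest minus their smallest payoff. The *stake* $\eta(h)$ is $\rho(h)$ divided by the largest $\rho$ at the same information set, with $0/0=0$. For a move $e=(I,a)$ of player 1, define

$$\check x_e=\sum_{h\text{ at }I}\pi^\sigma(h)\sigma(e)L(h),\qquad x_e=\sum_{h\text{ at }I}\pi^\sigma(h)\sigma(e)L(h)\eta(h).$$

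Let $\check x_I$ and $x_I$ be the sums over the actions at $I$. Define $\check y$ and $y$ likewise for player 2. We exclude the trivial case of constant payoffs, so all four flows equal the same positive constant at the roots.

**Lemma 2.** *In a game with the exchange property, the following statements hold, as do their counterparts for player 2.*

*(a) There are constants $0\le\lambda'(e,I)\le\lambda(e,I)$, which vanish unless $e$ precedes $I$, such that at every non-root $I$*

$$\check x_I=\sum_e\lambda(e,I)\check x_e,\qquad x_I=\sum_e\lambda'(e,I)x_e.$$

*(b) There are a constant $M$, functions $c_e$, and constants $K_0(e,f)\ge0$ such that*

$$u(\sigma,\tau)=M-\sum_ex_ec_e(\tau),$$

$$0\le c_e(\tau)\le\sum_fK_0(e,f)\check y_f,\qquad\sum_{e,f}K_0(e,f)x_e\check y_f\le R.$$

*Proof.* (a) Suppose that a position $h^+$ at $I$ directly follows the move $e$ made at $h$. By the exchange property, every position at the information set of $e$ has such a successor. Moreover, the ratios $L(h^+)/L(h)$ and $\eta(h^+)/\eta(h)$ depend only on $e$ and $I$. Let $\lambda$ be the first ratio and $\lambda'$ their product. Choosing $h$ with stake 1 shows that $\lambda'\le\lambda$. If all these $h$ have stake 0, so do their successors, and we set $\lambda'=0$.

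(b) Along a play, let $h^+$ be the next position of player 1 after $h$. If there is none, let $h^+$ be the outcome, with $M(h^+)$ its payoff and $\rho(h^+)=0$. Then

$$0\le M(h)-M(h^+)\le\rho(h)-\rho(h^+).$$

Let $M$ be the largest payoff. Over the play, the first differences sum to $M$ minus the payoff, and the second differences sum to at most $R$.

Take the expectations of these differences on the event that she makes the move $e$ at $h$. They do not depend on her later choices, so we may take those to be uniform. By the exchange property, the expectations equal $\pi^\sigma(h)\sigma(e)L(h)\eta(h)$ times quantities $c_e(\tau)\le\kappa_e(\tau)$ that do not depend on $h$.

It remains to express $\kappa_e$. It is a sum over outcomes of the weight, times $\pi^\tau(X_2)$, times a nonnegative function of $X_1$. Group the outcomes by $X_1$ and by the last move $f$ of player 2. His exchange property makes each group contribute a nonnegative multiple of $\check y_f$. ∎

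**Proposition 3.** *Every well-formed game has the same expected utilities as an NFGSS whose states are its information sets, together with an initial and a terminal state for each player.*

*Proof.* By Lemma 2(b), expected utility is linear in $x$ for each $\tau$ and linear in $y$ for each $\sigma$. Expanding in bases of the spans of the flows shows that it is bilinear in $(x,y)$. Number the information sets by $j(\cdot)$ consistently with $\prec$. Let the move $(I,a)$ lead to $I'$ with probability $\varepsilon^{j(I')-j(I)}\lambda'((I,a),I')$, and otherwise to the terminal state. For small $\varepsilon>0$, this is an MDP whose occupancies are $x$ up to fixed positive factors. Do the same for player 2. ∎

## Lower Bound on Well-formed Models

Let $w=H^8$, $d=H^3$, and $\Sigma=\{1,\dots,w\}$. In the game $G_H$, each MDP is a path of $H$ steps with action set $\Sigma$ at every step. Trajectories are words in $\Sigma^H$, and

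$$u(p,q)=\sum_{i,j=1}^H U_{ij}(p_i,q_j).$$

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $H$, the marginal utilities of $G_H$ can be chosen so that every generalized well-formed game of size $N$ that models $G_H$ has range*

$$R\ge c_0\,\frac{H}{\log_wN}\,\Delta.$$

The proof shows that a small model contains many independent blocks of decisions for each player. Well-formedness forces the model to reserve a part of its range for each pair of blocks. In $G_H$, every such pair can interact strongly, although few pairs can do so at once.

### The Hard Games

**Lemma 5.** *For large $H$, there are nonnegative rational marginal utilities with the following properties.*

*(P1) $u\le17H$ and $\Delta\ge H-1$.*

*(P2) For all $i,j$ and all $A,B\subseteq\Sigma$ of size at least $d$, some $a\in A$ and $b\in B$ have $U_{ij}(a,b)\ge1$.*

*(P3) For $p\ne p'$, the function $\delta(q)=u(p,q)-u(p',q)$ is injective, never vanishes, and takes both signs. Moreover, $\delta(q_1)\delta(q_2)=\delta(q_3)\delta(q_4)$ implies $q_1\in\{q_3,q_4\}$.*

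*(P4) The vector $\chi(p)$ is a linear function of $(u(p,q))_{q\in\Sigma^H}$.*

*Properties (P3) and (P4) also hold with the players exchanged.*

*Proof.* Set each entry independently to 1 with probability $H^{-2}$, and to 0 otherwise. A fixed pair of words has $u\ge17H$ with probability at most $1/(17H)!\le H^{-17H}$, and there are $H^{16H}$ pairs. Property (P2) fails with probability at most $H^2w^{2d}e^{-d^2/H^2}=o(1)$.

Fix $p\ne p'$, a step $i$ with $p_i\ne p'_i$, and a step $j$. Consider the event that a symbol $b$ has $U_{ij}(p_i,b)=1$ and $U_{lj}(p'_l,b)=0$ for all $l$. These events are independent for different $b$, and each has probability at least $H^{-2}/2$. No such $b$ exists with probability at most $e^{-H^6/2}$. By a union bound, with probability $1-o(1)$, all $p\ne p'$ admit a word $q$ with $u(p,q)\ge H$ and $u(p',q)=0$. The same holds with the players exchanged.

Fix a matrix with all these properties, and add a number from $(0,H^{-2})$ to each entry. Utilities grow by less than 1, so (P1), (P2), and the sign condition hold.

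The remaining conditions ask that finitely many polynomials in the entries be nonzero. None of these polynomials vanishes identically. For (P3), the $\delta(q)$ are nonzero and pairwise nonproportional linear forms in the entries, and unique factorization handles their products. For (P4), take the determinant of $U$ as a bilinear form on the span of the trajectory indicators. Some rational choice therefore satisfies all the conditions. ∎

**Lemma 6.** *Let $B,B'$ be sets of steps and let $r>0$. Suppose that $W\subseteq\Sigma^B$ and $W'\subseteq\Sigma^{B'}$ satisfy $|W|\ge(2d)^{|B|}w^r$ and $|W'|\ge(2d)^{|B'|}w^r$. Then some $p\in W$ and $q\in W'$ have*

$$\sum_{i\in B,\,j\in B'}U_{ij}(p_i,q_j)\ge r.$$

*Proof.* Say that a set of words *branches* at a coordinate if each of its prefixes ending just before that coordinate has at least $d$ possible next symbols. We claim that every nonempty $W\subseteq\Sigma^n$ has a nonempty subset branching at $m$ coordinates, for some $m$ with $|W|\le(2d)^nw^m$.

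The case $n=0$ is trivial. Otherwise, call a prefix of length $n-1$ rich if it has at least $d$ completions in $W$. If at least half the words have rich prefixes, there are at least $|W|/(2w)$ rich prefixes. Apply induction to them and restore their completions, which adds a branching coordinate. If not, there are at least $|W|/(2d)$ other prefixes. Apply induction to those and restore their completions. This proves the claim.

Thus $W$ and $W'$ have subsets with at least $\lceil r\rceil$ branching coordinates each. Extend both words to their next branching coordinates, choose the two symbols by (P2), and repeat. ∎

### Structure of a Model

Fix a generalized well-formed model of $G_H$ with size $N$ and range $R$. Call an information set *relevant* if switching its action in some pure strategy changes the corresponding word. Fix an action at each irrelevant information set, and treat these nodes as deterministic chance nodes. The resulting *pruned game* still models $G_H$, and neither its size nor its range has grown. We keep the added roots.

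**Lemma 7.** *The pruned game has the exchange property.*

*Proof.* Work first in the original model. Let $\bar I$ be a relevant information set, say of player 1. We show that no $C_I$ with $I\in D(\bar I)$ contains a move at a relevant information set.

Take pure strategies $\sigma,\sigma'$ that differ only at $\bar I$ and give words $p\ne p'$. Only plays through $\bar I$ contribute to $u(\sigma,\tau)-u(\sigma',\tau)$. The two strategies reach each part $I$ with equal probability, so the shifts $\beta$ cancel. Comparing all parts with a fixed part $I^*$ gives

$$\delta(q(\tau))=F(\tau)\Phi(\tau),\qquad F(\tau)=\sum_{I\in D(\bar I)}\pi^\sigma(I)\,\ell_I\alpha_I\,\pi^\tau(C_I)\ge0.$$

Here $\pi^\sigma(I)$ is the probability of her earlier moves. The factor $\Phi$ depends only on the information sets occurring in the sets $X_2(z)\setminus C_{I^*}$ for $z\in Z_{I^*}$. By Condition 1, each such set of moves occurs on one play with each $C_I$ and is disjoint from it. No play repeats an information set, so $F$ and $\Phi$ depend on disjoint families of information sets.

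Since $\delta$ takes both signs, $\Phi$ has two values $\Phi_1\ne\Phi_2$. Suppose that some $C_I$ contains a move at a relevant information set. As $\delta$ is injective, $F$ then has two values $F_1\ne F_2$. Combining the choices gives four words with $\delta(q_{ab})=F_a\Phi_b$, and so

$$\delta(q_{11})\delta(q_{22})=\delta(q_{12})\delta(q_{21}).$$

By (P3), $q_{11}\in\{q_{12},q_{21}\}$ and $F_1\Phi_1\ne0$. Hence $\Phi_1=\Phi_2$ or $F_1=F_2$, a contradiction.

The bijections at $\bar I$ therefore preserve the opponent's relevant moves. Now suppose that parts $I,J$ and a history $z\in Z_I$ survive the pruning. Every move on $\phi(z)$ occurs either on $z$ or on all of $Z_J$, so $\phi(z)$ survives too. The bijections thus restrict to the pruned game, where they preserve all the opponent's moves. ∎

From now on we work in the pruned game. For a pure strategy, call a move or an information set *active* if its flow $x$ (or $y$) is positive. The next lemma gives each player a structure like the DAG-form decision problems of Carminati et al. (2026).

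**Lemma 8.** *Each information set $I$ has a constant $\theta_I>0$ such that its flow is $0$ or $\theta_I$ under every pure strategy. Moreover, each move can be assigned a set of later information sets, its children, and a set of pairs $(i,a)$ that it writes, so that for every pure strategy:*

*(a) each active non-root information set is a child of exactly one active move, and inactive ones are children of no active move;*

*(b) the active moves write each pair $(i,p_i)$ of the strategy's word exactly once, and write nothing else.*

*Proof.* We treat player 1. By Lemma 2(b) and (P4), $\chi(p(\sigma))$ is a linear function of $x$. By Lemma 2(a), switching between two actions at $I$ changes it by $x_Iv$. The vector $v$ depends only on choices after $I$, while $x_I$ depends only on choices before $I$. Since $I$ is relevant, we can fix a switch and later choices with $v\ne0$, and $x_I$ is positive for some earlier choices. For all earlier choices, $x_Iv$ has entries in $\{-1,0,1\}$. Hence $x_I$ has just one positive value $\theta_I$.

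For $e=(I,a)$, write $\theta_e=\theta_I$ and $b_e=x_e/\theta_e\in\{0,1\}$. The flow equations take the form $b_I=\sum_e\omega(e,I)b_e$. Let $\Lambda=\sum_e\Lambda_eb_e$ be any linear function with values in $\{0,1\}$ on pure strategies. Define by backward induction

$$Q(e)=\Lambda_e+\sum_I\omega(e,I)V(I),\qquad V(I)=\min_aQ(I,a).$$

The flow equations give

$$\Lambda=Q(\varnothing)\,b_\varnothing+\sum_{(I,a)\ne\varnothing}\big(Q(I,a)-V(I)\big)b_{(I,a)}.$$

The first coefficient is $\min\Lambda$. Each other coefficient is a nonnegative difference of two values of $\Lambda$. To see this, activate $I$, use minimizing actions after $I$, and compare $a$ with a minimizing action at $I$. All coefficients are therefore 0 or 1, so $\Lambda$ counts the active moves in a fixed set.

Apply this to $\Lambda=\sum_e\omega(e,I)b_e$ to obtain the parents of $I$. They precede $I$, since $Q$ vanishes on all other moves. Apply it to the coordinates of $\chi(p(\sigma))$ to obtain the moves that write each pair. ∎

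A *plan* is a tree grown from $\varnothing$ by attaching to each move one move at each of its children. Every pure strategy gives a plan consisting of its active moves. Conversely, every plan arises in this way. To check this, process the information sets in an order extending $\prec$. By induction and Lemma 8(a), the next set occurs once if the earlier choices activate it, and does not occur otherwise. We can therefore identify pure strategies with plans.

The next lemma follows the decomposition method used for arithmetic and tropical circuits (Hyafil 1979; Jukna and Seiwert 2020). Note that $N\ge w$, because different symbols at step 1 are written by different non-root moves.

**Lemma 9.** *Let $k=\lceil12\log_wN\rceil$. Each player has disjoint blocks $B_\mu$ of fewer than $k$ steps, and sets $W_\mu\subseteq\Sigma^{B_\mu}$ with $\prod_\mu|W_\mu|\ge w^{3H/4}$, with the following property. There are sets of moves $E_0$ and $E_\mu(p_\mu)$ such that, for every choice of $p_\mu\in W_\mu$, these sets are disjoint and their union is a plan whose word equals $p_\mu$ on each $B_\mu$.*

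*Proof.* Choose one plan for each of the $w^H$ words. In each plan, repeatedly mark a deepest non-root node whose remaining subtree writes at least $k$ steps, and set that subtree aside. This marks at most $H/k$ nodes. Mark the root as well. Every connected component of unmarked nodes writes fewer than $k$ steps. Name each component by the information set of its top node.

Label each marked non-root move by the name of the component containing its parent. If the parent is marked, use the move's own information set as the label. Call the set of labelled moves the *signature*. The number of signatures is at most

$$(N^2+1)^{H/k}\le N^{3H/k}\le w^{H/4}.$$

Hence at least $w^{3H/4}$ of the chosen plans share a signature. Let $E_0$ be their common set of marked moves.

These plans have the same component names, namely the children of marked moves at which no move is marked. Components with the same name $\mu$ hang from the same marked move, and the same marked moves hang from them. They can thus be exchanged independently, and the result is always a plan. Every plan writes each step once, so all components named $\mu$ write the same block $B_\mu$.

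Let $W_\mu$ be the set of words they write, and keep one component $E_\mu(p_\mu)$ for each such word. A word with this signature is determined by its restrictions to the blocks, which gives the bound on the product. ∎

### Bounding the Range

We next bound the gain from changing a plan by a sum over pairs of moves. This sum plays the role of an affine policy in robust optimization (Bertsimas and Goyal 2012). The main difficulty is that stakes may depend on forgotten moves.

**Lemma 10.** *Possibly after exchanging the roles of the players, there are a constant $M'$, functions $c'_e$, and constants $K(e,f)\ge0$ such that all plans $\sigma,\tau$ satisfy*

$$u(\sigma,\tau)=M'-\sum_{e\in\sigma}c'_e(\tau),$$

$$0\le c'_e(\tau)\le\sum_{f\in\tau}K(e,f),\qquad\sum_{e\in\sigma}\sum_{f\in\tau}K(e,f)\le4R.$$

*Proof.* Suppose first that all stakes of one player, say player 2, are at least $1/2$. Then $y_f\le\check y_f\le2y_f$. The claim follows from Lemma 2(b) with $c'_e=\theta_ec_e$ and $K(e,f)=2\theta_e\theta_fK_0(e,f)$.

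Otherwise each player has a stake below $1/2$. All $\rho(h)$ are positive, since every non-root information set is relevant. Each player therefore has an exchange whose affine map has slope in $(0,1/2)$.

*A common fixed point.* Any relevant information sets of the two players occur together on some outcome. Indeed, the effect of a switch at one depends on a switch at the other, because $\delta$ is injective. We may choose the outcome to pass through prescribed positions of both players. An exchange for each player can then be applied in either order with the same result. The two compositions of their affine maps agree at a point and have equal slopes, so the maps commute.

Let $v_0$ be the unique fixed point of a map of player 2 with slope below $1/2$. All maps of player 1 commute with that map, so they fix $v_0$. One of them has no other fixed point, so all maps of player 2 fix $v_0$ as well. If a map of slope $\alpha<1/2$ sends a payoff $v$ to $v'$, then

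$$|v'-v_0|=\frac{\alpha}{1-\alpha}|v-v'|\le R.$$

Hence all payoffs lie within $2R$ of $v_0$.

Group the outcomes by the last moves $e,f$ of the players. A nonempty group has one outcome for each pair of positions $h_1,h_2$ at which these moves can be made. This outcome has weight $L(h_1)L(h_2)P(e,f)$ and payoff $v_0+\eta(h_1)\eta(h_2)v(e,f)$, for constants $P(e,f)\ge0$ and $v(e,f)$. Taking both stakes equal to 1 shows that $|v(e,f)|\le2R$. Set $P=v=0$ for empty groups. For all behavioral profiles,

$$1=\sum_{e,f}P(e,f)\check x_e\check y_f,\qquad u-v_0=\sum_{e,f}P(e,f)v(e,f)x_ey_f.\tag{2}$$

*Completing the flows.* Define $\tilde x_\varnothing=x_\varnothing$ and, in the order $\prec$,

$$\tilde x_{(I,a)}=x_{(I,a)}+\frac1{|A(I)|}\sum_e\big(\lambda(e,I)\tilde x_e-\lambda'(e,I)x_e\big),$$

where $A(I)$ is the set of actions at $I$. Since $\lambda'\le\lambda$, induction shows that $\tilde x-x$ is a linear function of $x$ with nonnegative coefficients. Summing over $a$ shows that $\tilde x$ satisfies the flow equations of $\check x$. It is therefore the flow $\check x$ of a strategy that plays proportionally to $\tilde x$.

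Define $\tilde y$ likewise. The first identity in (2) applies to $(\tilde x,\tilde y)$, so

$$v_0+2R-u=\sum_{e,f}P(e,f)\big(2R\,\tilde x_e\tilde y_f-v(e,f)x_ey_f\big).$$

The right side is a bilinear form in $(x,y)$ with nonnegative coefficients. On plans, it equals $\sum_{e\in\sigma,f\in\tau}K(e,f)$ for some $K\ge0$. The left side is at most $4R$. Take $M'=v_0+2R$ and $c'_e(\tau)=\sum_{f\in\tau}K(e,f)$. ∎

*Proof of Theorem 4.* Lemma 5 is symmetric in the players, so we may assume that Lemma 10 holds as written. Apply Lemma 9 to obtain $B_\mu,W_\mu$ for player 1 and $B'_\nu,W'_\nu$ for player 2. We use only plans from these two product families. Put

$$r_\mu=\max\Big\{0,\ \log_w\frac{|W_\mu|}{(4d)^{|B_\mu|}}\Big\},$$

and define $r'_\nu$ likewise. These numbers are at most $k$. Since $4d\le w^{1/2}$,

$$\sum_\mu r_\mu\ge H/4,\qquad\sum_\nu r'_\nu\ge H/4.\tag{3}$$

Let $u_\mu(p_\mu,q)=\sum_{i\in B_\mu}\sum_jU_{ij}(p_i,q_j)$, and fix reference words $p^0_\mu\in W_\mu$. Change block $\mu$ of the reference plan to any $p_\mu\in W_\mu$. Lemma 10 gives

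$$u_\mu(p_\mu,q(\tau))\le\Psi_\mu(\tau):=u_\mu(p^0_\mu,q(\tau))+\sum_{e\in E_\mu(p^0_\mu)}\sum_{f\in\tau}K(e,f).\tag{4}$$

Together with (P1), it also gives

$$\sum_\mu\Psi_\mu(\tau)\le17H+4R.\tag{5}$$

Fix $\mu$. The function $\Psi_\mu$ is a nonnegative constant plus a sum of nonnegative terms, one for each block of player 2. Let $\bar\Psi_\mu$ be its mean when his blocks are chosen independently and uniformly. Call $q_\nu\in W'_\nu$ *cheap* if its term is at most twice the mean of that term. By Markov's inequality, at least half of $W'_\nu$ is cheap.

Call $p_\mu\in W_\mu$ *good for* $\nu$ if some cheap $q_\nu$ satisfies

$$\sum_{i\in B_\mu,\,j\in B'_\nu}U_{ij}(p_i,q_j)\ge\min(r_\mu,r'_\nu).$$

At least half of $W_\mu$ is good for $\nu$. This is trivial if the minimum is zero. If it is positive and the claim failed, Lemma 6 would apply to the words that are not good and the cheap words, giving a contradiction.

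By averaging, some $p_\mu$ is good for a set of blocks carrying at least half of $\sum_\nu\min(r_\mu,r'_\nu)$. Let $\tau$ use the witnessing words in those blocks and arbitrary cheap words elsewhere. Since $U\ge0$, inequality (4) gives

$$\frac12\sum_\nu\min(r_\mu,r'_\nu)\le u_\mu(p_\mu,q(\tau))\le\Psi_\mu(\tau)\le2\bar\Psi_\mu.$$

Sum over $\mu$, and use (3), (5), and $\min(r_\mu,r'_\nu)\ge r_\mu r'_\nu/k$. This yields

$$\frac{H^2}{64k}\le17H+4R.$$

Every $u(p,q)$ is an expected utility in the model, so $R\ge\Delta\ge H-1$. The right side is thus at most $22R$ for large $H$. Finally, $k\le13\log_wN$ and $\Delta\le17H$, which proves the theorem. ∎

**Corollary 11.** *For the games of Theorem 4 and $1\le t\le H$, the smallest model with range at most $t\Delta$ has size $w^{\Theta(H/t)}$. This holds both among well-formed games and among generalized well-formed games.*

*Proof.* Theorem 4 gives $\log_wN\ge c_0H/t$. For $t\ge8$, use Theorem 1 with $k=\lceil4H/t\rceil$. The range is at most $(t/2+4)\Delta\le t\Delta$, and the size is at most $Hw+Hw^k\le w^{6H/t}$. For $t<8$, use the perfect-recall game, which has range $\Delta$ and size at most $w^{H+1}$. ∎

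## Conclusions

Well-formed games and NFGSS describe the same expected utility functions with essentially the same information sets. They differ in the range of utilities needed to do so. A factor linear in the shorter horizon always suffices. On our examples, every exact model of polynomial size with the same pure strategies needs this factor, and removing it takes exponential size. The bound concerns representation and does not limit algorithms that run directly on an NFGSS.

Two questions remain open. First, our proof uses zero error terms and excludes models with additional pure strategies that are equivalent to mixtures of trajectories. We do not know whether either relaxation helps. Second, our games have marginal utilities between all pairs of time steps, and the trade-off may be better when only actions taken at the same step interact.
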